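# Generalization Error of Wide Perceptrons with Bounded Weights Can Exceed the Cramér-Rao Value by an Unbounded Factor

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

In a regular model with $d$ parameters and $n$ examples, the maximum likelihood estimator (MLE) has asymptotic generalization error $d/2n$ and training error $-d/2n$. We ask what replaces $d$ at the singularities of a large perceptron. The model has $p$ Gaussian inputs, $h$ tanh units with weight vectors of length at most $\rho$, output weights of total size at most one, and Gaussian noise. We assume that $p$ is large, that $p\le h\le\exp(p^{1/10})$ and $p^{-1/2}\le\rho\le d$, and that $n$ exceeds a fixed power of $d$. Put
$$\Lambda=\log\Big(\rho+\frac{\log d}{\log p}\Big).$$

Consider a network that uses at most half of the units and half of the permitted output weight. We show that every predictive distribution, Bayesian or not, has generalization error of order at least $d\Lambda/n$ somewhere near it. Suppose further that $n$ is polynomial in $d$ and that, for a fixed $\eta>0$, either $\rho\le p^{-\eta}$ or $\Lambda\ge\eta\log\log p$. Then the minimax risk has exact order $d\Lambda/n$, and so do the generalization error and the negative training error of the MLE at that network. Width alone therefore makes the cost of a parameter unbounded, even when the weights are small. We also give a criterion for selecting the width, whose penalty has the smallest possible order under the same conditions.

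*Keywords:* Singular model; Multilayer perceptron; Maximum likelihood estimator; Minimax risk; Model selection

## 1. INTRODUCTION

A perceptron with more hidden units than it needs is not identifiable. Its Fisher information degenerates, and the usual reason for measuring its complexity by the number of parameters disappears. Amari, Park and Ozeki (2001) called for a theory of accuracy at and around such singularities. They expressed the generalization and training errors of the MLE through the maximum of a Gaussian field, and evaluated them for a circular cone of large dimension. In that cone each parameter costs a fixed fraction of its regular cost. We study the corresponding question for the perceptron itself, when both the input dimension and the width are large.

Much is known for a model of fixed size. With an unbounded parameter set the likelihood ratio can diverge, as Hartigan (1985) showed for mixtures and Fukumizu (2003) for perceptrons. Hagiwara and Fukumizu (2008) related such overfitting to the size of the weights. For compact analytic models, the theory of Watanabe (2009) gives errors of the form constant$/n$, but it does not tell how the constant of the MLE grows with the network. Watanabe and Amari (2003) studied Bayesian prediction at distance $n^{-1/2}$ from a singularity.

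For networks of growing size, covering the parameter space gives bounds of order $d\log n/n$ (Barron, 1994). Muta and Imaizumi (2026) give upper bounds in terms of local learning coefficients. Klusowski and Barron (2017) give minimax lower bounds for networks of unrestricted width. For high-dimensional Gaussian mixtures with a bounded number of components and bounded means, Doss, Wu, Yang and Zhou (2023) proved that the parameter count gives the correct minimax order. One might therefore expect that singularities change only a constant factor once the weights are bounded.

The present paper shows that this expectation fails for wide tanh perceptrons. Under the assumptions stated in the abstract, the parameter count must be multiplied by $\Lambda$. When the inputs have length about one, the weights are bounded and $n$ is a sufficiently large fixed power of $d$, the errors have exact order
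$$\frac dn\,\log\frac{\log d}{\log p}.$$
The upper bound removes the factor $\log n$ for all polynomial widths $h\ge p$. The lower bound shows that the remaining constant grows with the exponent of the width, for every estimator.

The mechanism is cancellation. A network with about $p^k$ units can cancel its polynomial components of degree below about $k$, at the price of a constant fraction of its units. Each remaining unit then resolves directions at angle $k^{-1/2}$ and contributes entropy of order $p\log k$. The same $\log k$ appears in the maximum of a spherical Gaussian field of degree $k$ (Auffinger, Ben Arous and Černý, 2013; Chen and Sen, 2017). Here the degree is set by the width.

Section 2 defines the model and its errors. Section 3 studies the geometry around the singularities. Section 4 treats the MLE, section 5 arbitrary predictive distributions, and section 6 model selection. Section 7 states what remains open.

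## 2. THE PERCEPTRON AND ITS ERRORS

Let the data be $n$ independent copies $(x_i,y_i)$ of
$$y=f_o(x)+\varepsilon,\qquad x\sim N(0,I_p),\quad \varepsilon\sim N(0,1),$$
where $x$ and $\varepsilon$ are independent. The model $M(h)$ consists of the functions
$$f(x)=\sum_{j=1}^h v_j\tanh(w_j\cdot x),\qquad \sum_j|v_j|\le1,\quad |w_j|\le\rho. \tag{2.1}$$
It has $d=h(p+1)$ parameters. The choice $\rho=R/\sqrt p$ is equivalent to inputs $N(0,I_p/p)$, whose length is about one, and weights of length at most $R$.

We call $f_o$ *redundant* if it has a representation (2.1) with at most $h/2$ units and $\sum_j|v_j|\le1/2$. Such a function is a singular point of $M(h)$. The zero function is an example.

Write $P_o(y|x)$ for the true conditional density and $\hat P(y|x)$ for an estimate. With the entropy of the truth subtracted, the two errors are
$$E_{gen}=E\log\frac{P_o(y|x)}{\hat P(y|x)},\qquad E_{train}=E\,\frac1n\sum_{i=1}^n\log\frac{P_o(y_i|x_i)}{\hat P(y_i|x_i)}, \tag{2.2}$$
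where $(x,y)$ is a new example. For the MLE in a regular model, their difference is asymptotically $d/n$, which is the correction made by AIC.

Throughout, $p\ge2$ and $n\ge\max(256,p,\rho)$. The letters $c,C$ denote positive absolute constants, which may change from line to line. For the lower bounds we assume
$$p\ge p_0,\qquad p\le h\le\exp(p^{1/10}),\qquad p^{-1/2}\le\rho\le d, \tag{2.3}$$
where $p_0$ is a sufficiently large absolute constant. We put
$$\gamma=\frac{\log d}{\log p},\qquad \Lambda=\log(\gamma+\rho).$$
Under (2.3), we have $\gamma>2$ and $\log d\le2p^{1/10}$.

The symbols $\|g\|$ and $\langle g,g'\rangle$ refer to $L^2$ of the standard Gaussian measure. We write $\mathbf g=(g(x_1),\dots,g(x_n))$ and $\boldsymbol\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)$, and $|\cdot|$ is the Euclidean norm. We use the inequalities of Hoeffding, Bernstein, Dudley and Sudakov, and Gaussian concentration, in their standard forms (Vershynin, 2018).

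We first compare the empirical and population norms. The proof uses Maurey's sampling argument, as in Schapire, Freund, Bartlett and Lee (1998); see also Srebro, Sridharan and Tewari (2010).

**Lemma 1.** There is a function $Y\ge0$ of the inputs, with $EY\le Cp\log^3n$, such that
$$|\mathbf g|^2\le Cn\|g\|^2+Y,\qquad n\|g\|^2\le C|\mathbf g|^2+Y$$
for all $g(x)=\int\tanh(w\cdot x)\,d\nu(w)$, where $\nu$ is a signed measure on $\{|w|\le\rho\}$ of total variation at most 2.

*Proof.* Fix $b\in[n^{-1/2},2]$. The function $g$ is the expectation of a random function equal to $0$ or $\pm2\tanh(w\cdot x)$. Average $\lceil1536\,b^{-2}\log n\rceil$ independent copies, and round their weight vectors to a fixed $n^{-2}$-net of the ball. The result $\tilde g$ belongs to a fixed set whose cardinality has logarithm at most $Cpb^{-2}\log^2n$.

For $|x|\le n$, rounding changes the value by at most $2/n\le b/8$. Hoeffding's inequality then shows that $|\tilde g(x)-g(x)|>b/4$ has probability at most $n^{-2}$.

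Let $\mu_1$ be the counting measure of the inputs and $\mu_2$ its expectation, both restricted to $|x|\le n$. For a fixed set $B$, the variable $\mu_1(B)$ is binomial, so
$$Ee^{\mu_1(B)-2\mu_2(B)}\le1,\qquad Ee^{\mu_2(B)/2-\mu_1(B)}\le1.$$
Hence there is $Y_b\ge0$, with $EY_b\le Cpb^{-2}\log^2n$, such that $\mu(B)\le2\mu'(B)+Y_b$ for all sets $B=\{|\tilde g|>b/2\}$ and for both orderings $(\mu,\mu')$ of $\mu_1,\mu_2$. Averaging over $\tilde g$ gives
$$\mu(|g|>b)\le2\mu'(|g|>b/4)+Y_b+1.$$
Multiply by $b^2$ and sum over the powers of two in $[n^{-1/2},2]$. Since $|g|\le2$, we obtain
$$\int g^2d\mu\le C\int g^2d\mu'+C\sum_b b^2Y_b+C.$$
The region $|x|>n$ contributes at most $4\#\{i:|x_i|>n\}+4n\Pr(|x|>n)$, whose expectation is at most $8p/n$. ∎

## 3. GEOMETRY AROUND THE SINGULARITIES

### 3.1. Cones That Enclose the Model

Put $r=5\rho\sqrt{\log n}$ and
$$K=2+\left\lceil\frac{\log\{3n(1+r)\}}{\log\{1+\pi/(4r)\}}\right\rceil. \tag{3.1}$$
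Suppose a function is analytic and bounded by one inside the Bernstein ellipse of parameter $\theta>1$. It can then be approximated on $[-1,1]$, within $2\theta^{-K}/(\theta-1)$, by a polynomial of degree $K$ (Trefethen, 2013, Theorem 8.2).

Since $|\tanh z|\le1$ for $|\operatorname{Im}z|\le\pi/4$, this applies to $\tanh(rz)$ with $\theta=1+\pi/(4r)$. Thus a real polynomial $\Pi$ of degree at most $K$ satisfies
$$|\tanh t-\Pi(t)|\le1/n\qquad(|t|\le r). \tag{3.2}$$

From $1/\log(1+t)\le1+1/t$, we obtain
$$\log K\le C\{\log(2+\rho)+\log\log n\}. \tag{3.3}$$
For small weights there is a better bound:
$$\log K\le C_\eta\log\Big(1+\frac{\log n}{\log p}\Big)\qquad\text{if }\rho\le p^{-\eta}. \tag{3.4}$$
Indeed, if $5\sqrt{\log n}\le p^{\eta/2}$, the denominator in (3.1) is at least $c\eta\log p$. Otherwise $\log p\le C_\eta\log\log n$, and (3.4) follows from (3.3).

The next lemma places the model close to a union of algebraic cones. Related covering bounds for polynomial images were developed by Zhang and Kileel (2023).

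**Lemma 2.** Let $f_o$ be any function and put $Z=2|\boldsymbol\varepsilon|/\sqrt n$. There are an event $\mathcal E$, depending only on the inputs, with $\Pr(\mathcal E)\ge1-n^{-3}$, and random variables $0\le W_h\le|\boldsymbol\varepsilon|$, such that for every $h$
$$\boldsymbol\varepsilon\cdot\mathbf g\le W_h|\mathbf g|+Z\qquad\text{for all }g=f-f_o,\ f\in M(h). \tag{3.5}$$
Given inputs in $\mathcal E$, the variable $W_h$ is a 1-Lipschitz function of $\boldsymbol\varepsilon$ with mean at most $C\sqrt{d\log K}$. In particular, $EW_h^2\le Cd\log K$.

*Proof.* Let $s=\lceil p/\log n\rceil$. Let $\mathcal E$ be the event that every unit vector $u$ has fewer than $s$ indices $i$ with $|u\cdot x_i|>5\sqrt{\log n}$. If it fails, some $s$ rows of the input matrix have operator norm greater than
$$5\sqrt{s\log n}\ge\sqrt s+\sqrt p+3\sqrt{s\log n}.$$
A Gaussian $s\times p$ matrix has norm greater than $\sqrt s+\sqrt p+t$ with probability at most $e^{-t^2/2}$. Hence $\Pr(\mathcal E^c)\le n^sn^{-9s/2}\le n^{-3}$. On $\mathcal E^c$, put $W_h=|\boldsymbol\varepsilon|$.

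Now fix inputs in $\mathcal E$. For $I\subset\{1,\dots,n\}$ with $|I|\le hp/\log n$, define
$$\Phi_I(v,w,t,z)=\Big(\sum_jv_j\Pi(w_j\cdot x_i)-tf_o(x_i)\Big)_{i\le n}+z,$$
where $z$ is supported on $I$ and the variables are otherwise unrestricted. There are at most $e^{2d}$ such maps. Each has at most $3d$ variables and degree at most $K+1$. Each is linear in $(v,t,z)$, so the union $\mathcal C$ of their real images is a symmetric cone.

Given $f\in M(h)$, let $I$ consist of the indices for which $|w_j\cdot x_i|>r$ for some $j$. On $\mathcal E$ this set has the permitted size. Take $t=1$, and choose $z$ to match $\mathbf g$ on $I$. By (3.2), $\mathbf g$ lies within $n^{-1/2}$ of $\mathcal C$. Thus (3.5) holds with
$$W_h=\sup\{\boldsymbol\varepsilon\cdot a:\ a\in\mathcal C,\ |a|\le1\}.$$

Let $X\subset\mathbb C^n$ be the Zariski closure of the complex image of $\Phi_I$. It is irreducible, of dimension $e\le3d$. By Bézout's inequality its degree is at most $(K+1)^{3d}$ (Heintz, 1983).

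We use the following classical volume bounds (Chirka, 1989). In a ball of radius $t$ centered on $X$, the $2e$-dimensional volume of $X$ lies between $V_et^{2e}$ and $(\deg X)V_et^{2e}$, where $V_e=\pi^e/e!$.

For $\delta\le1$, place balls of radius $\delta/2$ around a $\delta$-separated subset of $X$ in the unit ball. They are disjoint and lie in a ball of radius $5/2$ centered on $X$. The subset therefore has at most $(\deg X)(5/\delta)^{2e}$ points. The $\delta$-entropy of the unit ball of $\mathcal C$ is consequently at most
$$2d+3d\log(K+1)+6d\log(5/\delta).$$
Dudley's inequality bounds the conditional mean of $W_h$, and Gaussian concentration bounds its second moment. ∎

### 3.2. Many Directions on the Sphere

For the lower bound, we must distinguish sums of many more than $p$ units. Random sums of this kind are familiar from overcomplete tensor decomposition (Ge and Ma, 2017).

Let $u,u'$ be independent and uniform on the unit sphere of $\mathbb R^p$. We consider odd functions $\xi:[-1,1]\to[-1,1]$, with $\xi(1)=1$ and Lipschitz constant at most $\exp(p^{1/4})$, such that
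$$|\xi(q)|\le(q^2+\omega)^{\ell/2},\qquad m\,E\xi(u\cdot u')^2\le p^{-2} \tag{3.6}$$
for some $0\le\omega\le\min(1/\ell,p^{-1/2})$. We call such a function an $(m,\ell)$-*kernel*. For two $m$-tuples of unit vectors, put
$$S(U,U')=\sum_{i,i'}\xi(u_i\cdot u'_{i'}).$$
Tuples carry the product of the uniform probability measures.

**Lemma 3.** Let $p\ge p_0$, $m\le\exp(p^{1/10})$ and $\ell\ge100$, and let $\xi$ be an $(m,\ell)$-kernel. For all $U$ in a set of probability at least $3/4$,
$$|S(U,U)-m|\le\frac m{10},\qquad \Pr_{U'}\Big(S(U,U')>\frac m2\Big)\le\ell^{-mp/15}. \tag{3.7}$$

*Proof.* Put $\tau=p^{-1/5}$. Let $\chi$ be the even function that equals one on $[0,\tau]$, vanishes beyond $2\tau$, and is linear in between.

For fixed $u$, the variables $(\xi\chi)(u\cdot u_i)$ are independent and centered. They are bounded by $(5\tau^2)^{50}\le p^{-2}$, and their variances sum to at most $p^{-2}$. By Bernstein's inequality, their sum exceeds $1/40$ in absolute value with probability at most $2e^{-cp^2}$.

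The sum is $\exp(2p^{1/4})$-Lipschitz in $u$. A net of size $\exp(Cp^{5/4})$ therefore shows that, with probability tending to one,
$$\sup_u\Big|\sum_i(\xi\chi)(u\cdot u_i)\Big|\le\frac1{20}. \tag{3.8}$$
Also $|u_i\cdot u_{i'}|\le\tau^2/2$ for all $i\ne i'$, except with probability at most $2m^2\exp(-p^{1/5}/8)$. Fix $U$ with both properties.

For any unit vector $u$, arrange the numbers $|u\cdot u_i|$ as $q_1\ge q_2\ge\cdots$. The Gram matrix of any $s$ of the $u_i$ has norm at most $1+s\tau^2/2$. Hence $q_s^2\le1/s+\tau^2/2$. If $s\ge2$ and $q_s>\tau$, it follows that $q_s^2+\omega\le\min(0.6,3/s)$.

Since $\sum_{s\ge2}\min(0.6,3/s)^{50}<1/20$, we obtain from (3.8)
$$\Big|\sum_i\xi(u\cdot u_i)-\{\xi(1-\chi)\}(u\cdot u_*)\Big|\le\frac1{10}, \tag{3.9}$$
where $u_*$ maximizes $|u\cdot u_i|$. Taking $u=u_i$ and summing over $i$ proves the first assertion.

By (3.9), the sum $\sum_i\xi(u\cdot u_i)$ never exceeds $1.1$. By (3.6), it is at most $0.2$ unless
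$$1-(u\cdot u_i)^2<10/\ell\quad\text{for some }i. \tag{3.10}$$
For uniform $u$, the variable $1-(u\cdot u_i)^2$ has the law $\mathrm{Beta}((p-1)/2,1/2)$. This law stochastically dominates $\mathrm{Beta}((p-1)/2,1)$, so (3.10) has probability at most $m(10/\ell)^{(p-1)/2}$.

If $S(U,U')>m/2$, at least $m/3$ members of $U'$ satisfy (3.10). Since $10/\ell\le\ell^{-1/2}$, this has probability at most
$$2^m\big(m\,\ell^{-(p-1)/4}\big)^{m/3}\le\ell^{-mp/15}.\qquad∎$$

### 3.3. Units of High Degree

Assume (2.3), and put $J=51$ and $m=\lfloor h/(4J)\rfloor$. Let $N_l$ be the dimension of the spherical harmonics of degree $l$ in $p$ variables. The standard facts about harmonics used below can be found in Atkinson and Han (2012). We have $N_0=1$ and
$$\frac{N_{l+1}}{N_l}=\frac{2l+p}{2l+p-2}\cdot\frac{l+p-2}{l+1}.$$
This ratio lies in $[p^{3/4},p]$ for $l\le p^{1/5}$.

Let $j$ be the largest integer with $N_j\le m$, and let $k$ be the odd member of $\{j+2J-1,\,j+2J\}$. Then $p^{3j/4}\le m<p^{j+1}$. Together with $p^2\le d\le mp^2$, this gives
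$$\max(101,\gamma)\le k\le2p^{1/10},\qquad mp^2\le N_k\le p^k\le d^{J+2}. \tag{3.11}$$
The polynomials of degree at most $j$ on $\mathbb R^p$ form a space of dimension
$$\sum_{l\le j}\big(\lfloor(j-l)/2\rfloor+1\big)N_l\le2N_j\le2m. \tag{3.12}$$

**Lemma 4.** There is a combination $\beta(t)$ of at most $J$ functions $\tanh(\sigma t)$, with $0<\sigma\le\rho$ and coefficients of total size at most $d^{J+2}$, that has the following properties.

(a) $\beta=Q+\tilde\beta$, where $Q$ is an odd polynomial of degree at most $j$, $\|Q\|\le d^{J+2}$ and $\|\tilde\beta\|\le2$.

(b) There are $\ell\ge\max\{100,c(\gamma+\rho)\}$, an $(m,\ell)$-kernel $\xi$, a number $\kappa\ge1/2$ and functions $\psi_u$ on $\mathbb R^p$ such that, for unit vectors $u,u'$,
$$\langle\psi_u,\psi_{u'}\rangle=\xi(u\cdot u'),\qquad \langle\psi_u,\beta(u'\cdot x)\rangle=\kappa\,\xi(u\cdot u').$$

*Proof.* Let $H_l$ be the orthonormal Hermite polynomials. Put $L=\lfloor c_1\rho\rfloor$, where the absolute constant $c_1\le1$ is fixed in the second case below.

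*Case 1: $L<2k$.* We take $\ell=k$. Our starting point is
$$\tanh t=\int_0^\infty\frac{\sin st}{\sinh(\pi s/2)}\,ds.$$
For odd $l$, put
$$I_l=\int_0^\infty\frac{s^l\,ds}{\sinh(\pi s/2)}=2\,l!\Big(\frac2\pi\Big)^{l+1}\sum_{i\ge0}(2i+1)^{-l-1},\qquad B_l=\frac{(-1)^{(l-1)/2}I_l}{p^{l/2}\sqrt{l!}}.$$
Then $I_{l+2}/I_l\le(l+1)(l+2)$. Hence $|B_{k+2}/B_k|\le(k+2)/p$. Also $|B_k|\ge(2\sqrt p)^{-k}$.

Let $0<\sigma\le1$. By Gaussian integration by parts, the $l$th Hermite coefficient of $\tanh(\sigma t/\sqrt p)$ is
$$\frac{B_l\sigma^l}{I_l}\int_0^\infty\frac{s^le^{-\sigma^2s^2/(2p)}}{\sinh(\pi s/2)}\,ds=B_l\sigma^l\{1+O(l^2/p)\}. \tag{3.13}$$
The components of degree at least $l$ of a function $\varphi$ have total norm at most $\|\varphi^{(l)}\|/\sqrt{l!}$. Since $|\tanh^{(l)}|\le I_l$, the components of $\tanh(\sigma t/\sqrt p)$ of degree above $k$ have total norm at most $|B_{k+2}|\sigma^{k+2}$.

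With $\sigma_i=i/J$, set
$$\beta(t)=B_k^{-1}\sum_{i=1}^J\alpha_i\sigma_i^{-k}\tanh(\sigma_it/\sqrt p).$$
Require the coefficient of $H_k$ to be one, and those of $H_{k-2},\dots,H_{k-2J+2}$ to vanish. After each row is divided by $B_l/B_k$, (3.13) shows that this linear system has matrix $(\sigma_i^{-2e})_{0\le e<J,\,1\le i\le J}+O(k^2/p)$. The leading term is a fixed invertible Vandermonde matrix, so there is a solution with $|\alpha_i|\le C$.

The coefficients of $\beta$ have total size at most $C(2J\sqrt p)^k\le p^k\le d^{J+2}$. Its components of degree above $k$ have norm at most $Ck/p\le1$. Its components of degree below $k$ form a polynomial $Q$ of degree at most $k-2J\le j$, and $\|Q\|\le\|\beta\|$. This proves (a).

Let $\xi$ be the Gegenbauer polynomial of degree $k$ for the sphere in $\mathbb R^p$, normalized by $\xi(1)=1$. Then $|\xi|\le1$ and $E\xi(u\cdot u')^2=1/N_k$. Markov's polynomial inequality gives $|\xi'|\le k^2$.

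Laplace's formula states that $\xi(q)=E(q+\mathrm i\sqrt{1-q^2}\,\zeta)^k$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{p-1}$. Since $E\zeta^{2s}\le\{s/(p-1)\}^s$, Minkowski's inequality gives
$$|\xi(q)|\le E(q^2+\zeta^2)^{k/2}\le\Big(q^2+\frac k{p-1}\Big)^{k/2}.$$
By (3.11), $\xi$ is an $(m,k)$-kernel.

Let $\psi_u$ be the harmonic polynomial $|x|^k\xi(u\cdot x/|x|)$ divided by its norm. The square of that norm is $p(p+2)\cdots(p+2k-2)/N_k$. The reproducing property gives the first identity in (b).

A homogeneous harmonic polynomial of degree $k$ has only Hermite components of degree $k$. Integrating by parts $k$ times in the direction $u'$ therefore gives the second identity, with
$$\kappa^2=\frac{k!\,N_k}{p(p+2)\cdots(p+2k-2)}\ge\Big(\frac{p-1}{p+2k}\Big)^k\ge\frac14.$$

*Case 2: $L\ge2k$.* We take $\ell=L$. The function $\beta_0(t)=\tanh(\rho t)-\tanh(\rho t/2)$ satisfies $\|\beta_0\|^2\ge c/\rho$ and $\int|\beta_0|\,dt\le C/\rho$. Put $\beta=\beta_0/\|\beta_0\|$ and $Q=0$. The coefficients have total size at most $C\sqrt\rho$, and (a) holds.

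Cramér's inequality $|H_l(t)|\le Ce^{t^2/4}$ shows that each squared Hermite coefficient of $\beta$ is at most $C/\rho$. Choose $c_1$ so small that those of degree below $L$ sum to at most $1/2$. Write the remaining part of $\beta$ as $\kappa\psi$, with $\|\psi\|=1$ and $\kappa\ge1/2$. Put $\psi_u(x)=\psi(u\cdot x)$.

Both identities in (b) then hold with $\xi(q)=\sum_{l\ge L}\langle\psi,H_l\rangle^2q^l$. This function is odd, and $|\xi(q)|\le|q|^L$. Its Lipschitz constant is at most $\|\psi'\|^2\le C\rho^3\le\exp(p^{1/4})$. Finally,
$$E\xi(u\cdot u')^2\le E(u\cdot u')^{4k}\le(2k/p)^{2k}\le p^{-k}\le\frac1{mp^2}.\qquad∎$$

### 3.4. Separated Networks

We now remove the polynomial $Q$ by subtracting two networks whose polynomial parts nearly agree. Passing from a global packing to a local one by the pigeonhole principle is a standard device (Yang and Barron, 1999). It loses little here because the dimension (3.12) is much smaller than $d$.

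**Proposition 1.** Assume (2.3). There are functions $g_1=0,g_2,\dots,g_T$ with
$$c\,d\Lambda\le\log T\le d\Lambda,\qquad \frac1{102}\le\|g_a-g_b\|\le1\quad(a\ne b).$$
Each is a tanh network with at most $h/2$ units, weight vectors of length at most $\rho$, and output weights of total size at most $d^{J+3}$.

*Proof.* For a tuple $U$, put
$$F_U=\sum_{i=1}^m\beta(u_i\cdot x),\qquad Q_U=\sum_{i=1}^mQ(u_i\cdot x),\qquad \Psi_U=\sum_{i=1}^m\psi_{u_i}.$$
Since $\tilde\beta$ is odd, $E_U\|F_U-Q_U\|^2=m\|\tilde\beta\|^2\le4m$. The tuples that satisfy both (3.7) and $\|F_U-Q_U\|\le8\sqrt m$ therefore have probability at least $1/2$.

The polynomials $Q_U$ lie in a ball of radius $d^{J+3}$ and dimension at most $2m$. This ball can be partitioned into at most $(5d^{J+3})^{2m}\le\exp(Cmp^{1/10})$ cells of diameter at most one. Thus a set $\mathcal U$ of the above tuples, of probability at least $\frac12\exp(-Cmp^{1/10})$, has all its $Q_U$ in one cell. For $U,U'\in\mathcal U$,
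$$\|F_U-F_{U'}\|\le1+16\sqrt m\le17\sqrt m.$$

Choose $U_1\in\mathcal U$, discard all $U'$ with $S(U_1,U')>m/2$, and repeat with the remaining tuples. By (3.7), each step discards probability at most $\ell^{-mp/15}$. We obtain at least $\ell^{mp/20}$ tuples. For $a<b$,
$$\|F_{U_a}-F_{U_b}\|\ge\frac{\langle F_{U_a}-F_{U_b},\Psi_{U_a}\rangle}{\|\Psi_{U_a}\|}
=\kappa\,\frac{S(U_a,U_a)-S(U_a,U_b)}{\sqrt{S(U_a,U_a)}}\ge\frac{\sqrt m}6.$$

Set $g_a=(F_{U_a}-F_{U_1})/(17\sqrt m)$. This uses at most $2Jm\le h/2$ units, and the output weights obey the stated bound. Finally, $mp\log\ell\ge c\,d\Lambda$. We discard some functions, if necessary, so that $\log T\le d\Lambda$. ∎

## 4. GENERALIZATION AND TRAINING ERRORS OF THE MLE

Let $\hat f$ be any measurable maximizer of the likelihood over $M(h)$, and put $\hat g=\hat f-f_o$. Twice the log likelihood ratio against the truth is
$$G=\max_{g=f-f_o,\ f\in M(h)}\{2\,\boldsymbol\varepsilon\cdot\mathbf g-|\mathbf g|^2\}.$$
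The errors (2.2) become
$$E_{gen}=\frac12E\|\hat g\|^2,\qquad E_{train}=-\frac{EG}{2n}. \tag{4.1}$$
If $f_o\in M(h)$, then $G\ge0$, and (3.5) gives
$$G\le W_h^2+2Z,\qquad |\hat{\mathbf g}|^2\le4W_h^2+4Z. \tag{4.2}$$
We fix the absolute constant $a_0=4(J+3)+3$, which we have not tried to reduce.

**Theorem 1.** (i) For all $h\ge1$, $\rho>0$ and $f_o\in M(h)$, the MLE satisfies
$$0\le-E_{train}\le C\,\frac{d\log K}n,\qquad E_{gen}\le C\,\frac{d\log K+p\log^3n}n.$$

(ii) Assume (2.3), let $n\ge d^{a_0}$, and let $f_o$ be redundant. Then $G\ge c\,d\Lambda$ with probability at least $1-2e^{-cd}$. In particular,
$$E_{gen}-E_{train}\ge-E_{train}\ge c\,\frac{d\Lambda}n.$$

*Proof.* Part (i) follows from (4.1), (4.2), Lemmas 1 and 2, and $EZ\le2$.

For (ii), take the functions of Proposition 1. If $0\le\delta\le\sqrt{d\Lambda/n}$, then $\delta d^{J+3}\le1/2$. Since $f_o$ is redundant,
$$f_o+\delta g_a\in M(h)\qquad(a=1,\dots,T). \tag{4.3}$$

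The functions $(g_a-g_b)^2$ are bounded by $4d^{2(J+3)}$, and there are at most $\exp(2d^2)$ of them. By Hoeffding's inequality and the choice of $a_0$, with probability at least $1-e^{-d}$,
$$\sqrt n/204\le|\mathbf g_a-\mathbf g_b|\le2\sqrt n\qquad(a\ne b).$$
Condition on such inputs. Since $g_1=0$, we also have $|\mathbf g_a|\le2\sqrt n$.

Sudakov's inequality gives $E\max_a\boldsymbol\varepsilon\cdot\mathbf g_a\ge2c_2\sqrt{n\log T}$ for an absolute constant $0<c_2\le1$. By Gaussian concentration, the maximum is at least $c_2\sqrt{n\log T}$ with probability at least $1-T^{-c_2^2/8}$. On this event, use (4.3) with $\delta=(c_2/4)\sqrt{(\log T)/n}$ to obtain
$$G\ge2\delta c_2\sqrt{n\log T}-4n\delta^2=\frac{c_2^2}4\log T.\qquad∎$$

Part (ii) places no upper limit on $n$. For polynomial sample sizes, the bounds match in the following cases.

**Theorem 2.** Fix $A\ge a_0$ and $\eta>0$. Assume (2.3), with $p$ sufficiently large in terms of $A$ and $\eta$, and let $d^{a_0}\le n\le d^A$. Suppose that
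$$\rho\le p^{-\eta}\qquad\text{or}\qquad\gamma+\rho\ge(\log p)^\eta. \tag{4.4}$$
Then, at every redundant $f_o$, the MLE satisfies
$$E_{gen}\asymp-E_{train}\asymp\frac dn\log\Big(\rho+\frac{\log d}{\log p}\Big),$$
where $\asymp$ denotes equality up to factors depending only on $A$ and $\eta$. The upper bounds hold at every $f_o\in M(h)$.

*Proof.* We have $\log n\le A\gamma\log p$. Apply (3.4) in the first case of (4.4), and (3.3) in the second. Both give $\log K\le C_{A,\eta}\Lambda$. Since $h\ge p$, we also have $p\log^3n=o(d)$. Theorem 1 now gives every assertion except the lower bound on $E_{gen}$.

By (3.5) and the Cauchy-Schwarz inequality,
$$c\,d\Lambda\le EG\le2\,(EW_h^2)^{1/2}(E|\hat{\mathbf g}|^2)^{1/2}+4.$$
Lemma 2 therefore gives $E|\hat{\mathbf g}|^2\ge c_{A,\eta}\,d\Lambda$. Lemma 1 gives $E|\hat{\mathbf g}|^2\le CnE_{gen}+o(d)$, which completes the proof. ∎

**Corollary 1.** Fix $R\ge1$ and $A\ge a_0$. Let $p$ be large, $p\le h\le\exp(p^{1/10})$ and $d^{a_0}\le n\le d^A$, and let $f_o$ be redundant. Up to factors depending on $R$ and $A$, the MLE satisfies
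$$E_{gen}\asymp-E_{train}\asymp
\begin{cases}
\dfrac dn\,\log\dfrac{\log d}{\log p}&\text{if }\rho=R/\sqrt p,\\[2mm]
\dfrac dn\,\log\log h&\text{if }\rho=R\text{ and }h\ge p^{\log p}.
\end{cases}$$

In these regimes, the symmetry between the two errors found in the cone model persists up to constants. Their proportionality to the dimension does not. The width exponent $\gamma$ enters Theorem 2 in the same way as the weight bound $\rho$, so keeping the weights small does not keep the cost of a parameter bounded.

## 5. GENERALIZATION ERROR OF BAYESIAN AND OTHER PREDICTIVE DISTRIBUTIONS

At the singular point itself, Bayesian prediction can be much better than the MLE. Take $f_o=0$ and the uniform prior on the parameters in (2.1). The set $\sum_j|v_j|\le n^{-1/2}$ has prior mass $n^{-h/2}$, and on it the divergence per example is at most $1/(2n)$. By Jensen's inequality, the generalization errors for sample sizes $0,\dots,n-1$ sum to at most $(h\log n+1)/2$. As in the cone model, the hidden weights do not enter this bound.

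No method has such an advantage throughout a neighborhood of the singularity.

**Theorem 3.** Assume (2.3), let $n\ge d^{a_0}$, and let $f_*$ be redundant. For every predictive distribution $\hat P$, whether or not it lies in the model, there is $f_o\in M(h)$ such that
$$\|f_o-f_*\|^2\le\frac{d\Lambda}n,\qquad E_{gen}\ge c\,\frac{d\Lambda}n.$$
Under the assumptions of Theorem 2,
$$\inf_{\hat P}\ \sup_{f_o\in M(h)}E_{gen}\asymp\frac{d\Lambda}n,$$
and the MLE attains this order.

*Proof.* Put $\delta^2=(\log T)/(2n)$ and $f_a=f_*+\delta g_a$. These functions belong to $M(h)$, as in (4.3). The Kullback-Leibler divergence between any two of the corresponding sample distributions is at most $n\delta^2/2=(\log T)/4$. By Fano's inequality, every estimator of the index $a$ has average error probability at least
$$1-\frac{(\log T)/4+\log2}{\log T}\ge\frac12.$$

Since $|f_a-f_b|\le2$, the squared Hellinger distance between the laws of one example under $f_a$ and $f_b$, for $a\ne b$, is
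$$2E\big[1-e^{-(f_a-f_b)^2/8}\big]\ge c\|f_a-f_b\|^2\ge c\,\delta^2.$$
Combine $\hat P$ with the known input law, and estimate $a$ by the nearest of these laws. Whenever this estimate is wrong, the squared Hellinger distance from $\hat P$ to the truth is at least $c\delta^2/4$. The Kullback-Leibler divergence dominates that squared distance. Hence $E_{gen}\ge c\delta^2/8$ for some $a$.

The last assertion follows from Theorem 2. ∎

Thus the factor $\Lambda$ belongs to the model, and no choice of prior removes it uniformly. Under the assumptions of Theorem 2, every redundant network is also a worst case for the MLE, up to constants.

## 6. SELECTION OF THE WIDTH

Let $\mathrm{RSS}(h)$ be the least residual sum of squares in $M(h)$. AIC adds $2d$ to it, and MDL adds $d\log n$. Lemma 2 suggests the criterion
$$\mathrm{RSS}(h)+C_1h(p+1)\log K,\qquad 1\le h\le n, \tag{6.1}$$
where $C_1$ is a sufficiently large absolute constant. We analyze it by the method of Birgé and Massart (2001).

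**Theorem 4.** (i) Let $f_o(x)=\int\tanh(w\cdot x)\,d\nu(w)$, where $\nu$ is a signed measure on $\{|w|\le\rho\}$ of total variation at most one. The MLE in the model that minimizes (6.1) satisfies
$$E_{gen}\le C\min_{1\le h\le n}\Big\{\min_{f\in M(h)}\|f-f_o\|^2+\frac{h(p+1)\log K}n\Big\}+C\,\frac{p\log^3n}n.$$

(ii) Assume (2.3), let $n\ge d^{a_0}$, and let $f_o=0$. Suppose that a criterion adds a penalty to the residual sum of squares, and that the penalty of $M(h)$ exceeds that of the true model $\{0\}$ by less than $c\,d\Lambda$. Then it prefers $M(h)$ with probability at least $1-2e^{-cd}$.

*Proof.* Write $\operatorname{pen}(h)$ for the penalty in (6.1), $\hat h$ for the selected width, and $\hat g$ for the selected function minus $f_o$. Fix $h$ and $f\in M(h)$, and put $g=f-f_o$. By the definition of $\hat h$,
$$|\hat{\mathbf g}|^2\le|\mathbf g|^2+2\boldsymbol\varepsilon\cdot\hat{\mathbf g}-2\boldsymbol\varepsilon\cdot\mathbf g+\operatorname{pen}(h)-\operatorname{pen}(\hat h).$$
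By (3.5), $2\boldsymbol\varepsilon\cdot\hat{\mathbf g}\le|\hat{\mathbf g}|^2/2+2W_{\hat h}^2+2Z$.

Given inputs in $\mathcal E$, Lemma 2 and Gaussian concentration show that, for large $C_1$,
$$E\{2W_{h'}^2-\operatorname{pen}(h')\}_+\le Ce^{-h'}\qquad(h'\ge1).$$
These bounds are summable. The event $\mathcal E^c$ contributes at most $2n\cdot n^{-3}$ to the expectation of $2W_{\hat h}^2$. Consequently,
$$E|\hat{\mathbf g}|^2\le2n\|g\|^2+2\operatorname{pen}(h)+C,$$
and Lemma 1 proves (i).

In (ii), the difference between the two residual sums of squares is $G$, so Theorem 1(ii) applies. ∎

Part (ii) applies to AIC, and to any fixed multiple of its penalty, once $\Lambda$ is large enough. Under the assumptions of Theorem 2 we have $\log K\le C_{A,\eta}\Lambda$. The penalty in (6.1) then has the smallest order that can prevent this overfitting.

## 7. CONCLUSIONS AND DISCUSSIONS

For tanh perceptrons satisfying (2.3) and $n\ge d^{a_0}$, we have shown that every estimator has error of order at least $d\Lambda/n$ somewhere near each redundant network. For polynomial sample sizes under (4.4), this is the exact order of the minimax risk and of both errors of the MLE at such networks. A compact parameter set thus does not restore the Cramér-Rao value, even up to a constant independent of the size of the network.

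Three questions are left open.

1. Condition (4.4) excludes weights of order one combined with polynomial width. There, for polynomial $n\ge d^{a_0}$, our results place the minimax risk and the negative training error at a redundant network between the orders $d\Lambda/n$ and $d\log\log n/n$.
2. We have determined orders only. The leading constants are unknown, and our thresholds $p_0$ and $a_0$ are large.
3. Our upper bound on $nE_{gen}$ grows slowly with $n$. It does not determine the order of the limiting coefficient when $n\to\infty$ with the network fixed.

## REFERENCES

Amari, S., Park, H. and Ozeki, T. (2001). Statistical inference in non-identifiable and singular statistical models, *Journal of the Korean Statistical Society*, **30**, 179-192.

Atkinson, K. and Han, W. (2012). *Spherical Harmonics and Approximations on the Unit Sphere: An Introduction*, Springer.

Auffinger, A., Ben Arous, G. and Černý, J. (2013). Random matrices and complexity of spin glasses, *Communications on Pure and Applied Mathematics*, **66**, 165-201.

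Barron, A. R. (1994). Approximation and estimation bounds for artificial neural networks, *Machine Learning*, **14**, 115-133.

Birgé, L. and Massart, P. (2001). Gaussian model selection, *Journal of the European Mathematical Society*, **3**, 203-268.

Chen, W.-K. and Sen, A. (2017). Parisi formula, disorder chaos and fluctuation for the ground state energy in the spherical mixed p-spin models, *Communications in Mathematical Physics*, **350**, 129-173.

Chirka, E. M. (1989). *Complex Analytic Sets*, Kluwer.

Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures, *Annals of Statistics*, **51**, 62-95.

Fukumizu, K. (2003). Likelihood ratio of unidentifiable models and multilayer neural networks, *Annals of Statistics*, **31**, 833-851.

Ge, R. and Ma, T. (2017). On the optimization landscape of tensor decompositions, *Advances in Neural Information Processing Systems*, **30**.

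Hagiwara, K. and Fukumizu, K. (2008). Relation between weight size and degree of over-fitting in neural network regression, *Neural Networks*, **21**, 48-58.

Hartigan, J. A. (1985). A failure of likelihood asymptotics for normal mixtures, *Proceedings of the Berkeley Conference in Honor of J. Neyman and J. Kiefer*, **2**, 807-810.

Heintz, J. (1983). Definability and fast quantifier elimination in algebraically closed fields, *Theoretical Computer Science*, **24**, 239-277.

Klusowski, J. M. and Barron, A. R. (2017). Minimax lower bounds for ridge combinations including neural nets, *IEEE International Symposium on Information Theory*.

Muta, A. and Imaizumi, M. (2026). Singularity-induced local complexity for high-dimensional learning models, arXiv:2611.02428.

Schapire, R. E., Freund, Y., Bartlett, P. and Lee, W. S. (1998). Boosting the margin: a new explanation for the effectiveness of voting methods, *Annals of Statistics*, **26**, 1651-1686.

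Srebro, N., Sridharan, K. and Tewari, A. (2010). Smoothness, low noise and fast rates, *Advances in Neural Information Processing Systems*, **23**.

Trefethen, L. N. (2013). *Approximation Theory and Approximation Practice*, SIAM.

Vershynin, R. (2018). *High-Dimensional Probability*, Cambridge University Press.

Watanabe, S. (2009). *Algebraic Geometry and Statistical Learning Theory*, Cambridge University Press.

Watanabe, S. and Amari, S. (2003). Learning coefficients of layered models when the true distribution mismatches the singularities, *Neural Computation*, **15**, 1013-1033.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence, *Annals of Statistics*, **27**, 1564-1599.

Zhang, Y. and Kileel, J. (2023). Covering number of real algebraic varieties and beyond: improved bounds and applications, arXiv:2311.05116.
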